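# The limits of over-parametrization in continuous orthogonal matching pursuit: matching lower and upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, at the level of exponents, what over-parametrization can achieve for Continuous Orthogonal Matching Pursuit without sliding. The setting is noiseless, with $K$ spikes, $N$ iterations and a restricted isometry constant $\gamma$ for the Gaussian kernel norm. We construct examples, depending on $K$, $N$ and $\gamma$, in which the relative residual stays above $\gamma^2\sqrt{K/N}$ and a spike of relative size $\gamma^3\sqrt{K/N}$ (or of the same size as the others, if that is smaller) is missed, up to an arbitrarily small power of $\gamma K/N$. The spikes may be arbitrarily well separated and the isometry may have arbitrarily high order. We then prove matching upper bounds, up to logarithms. These assume the isometry on all measures with $2N$ atoms, and that the separation and $N/K$ are at least polylogarithmic. In this setting, finding all spikes of amplitude ratio $\alpha$ takes about $K+\gamma^6\alpha^2K^2$ iterations in the worst case.

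*Keywords:* off-the-grid sparse recovery, orthogonal matching pursuit, over-parametrization, restricted isometry property, lower bounds

## 1. Introduction

In off-the-grid spike estimation, one observes $y=Ax\in\mathbb R^m$, where $A$ is linear and

$$x=\sum_{i=1}^K a_i\delta_{t_i}.\tag{1}$$

The amplitudes $a_i$ are real and the positions $t_i$ lie in a domain $\mathcal D\subset\mathbb R^d$. We write $x\in\Sigma_{K,\epsilon}$ when the positions are more than $\epsilon$ apart, and we set $\alpha=\max_i|a_i|/\min_i|a_i|$.

Continuous Orthogonal Matching Pursuit (COMP) without sliding adds one atom per iteration and never moves it. Bénard, Traonmilin, Aujol and Soubies [1] use it to initialize a projected gradient descent. Their Theorem 3.3 localizes the spikes in $K$ iterations when

$$\mu+\gamma\le \frac1{5K(4K\alpha-1)}.\tag{2}$$

Here $\gamma$ is a restricted isometry (RIP) constant and $\mu$ is the coherence of separated dipoles. To go beyond this regime in practice, they follow [2] and run $N>K$ iterations (OP-COMP), stopping when the relative residual is small. They also ask whether the condition on $\gamma$ can be relaxed as in the discrete case.

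In the discrete case, over-parametrization removes all dependence on $K$ and $\alpha$: an absolute RIP constant gives exact recovery in $O(K)$ iterations [14]. We find the law that replaces this result off the grid.

### 1.1. Contributions

Measurements are noiseless and the RIP refers to the Gaussian kernel norm. The algorithm is recalled in Section 2.

- In Section 3.2, we construct operators and signals for which $N$ iterations leave a relative residual of nearly $\gamma^2\sqrt{K/N}$ and miss a spike entirely. The separation and the order of the RIP are arbitrary. The operator and the domain depend on all the parameters, including $N$.
- In Section 3.3, we show that these examples have the worst possible exponents. This guarantee needs an RIP of order $2N$ on measures that are not separated, which is stronger than the RIP of [1]. It also needs polylogarithmic separation and over-parametrization.
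- In Section 3.4, we deduce the worst-case number of iterations under these hypotheses. For fixed $\gamma$ and equal amplitudes it is $K^{2+o(1)}$. With nearly $K$ iterations, the critical RIP constant is $(\alpha\sqrt K)^{-1/3}$, at the level of exponents.

### 1.2. Related work

For discrete dictionaries, recovery in exactly $K$ steps has RIP threshold of order $K^{-1/2}$ [11]. Zhang's $O(K)$-step theorem [14] was extended to Hilbert spaces by Cohen, Dahmen and DeVore [3]. These results compare $\|Az\|_2$ with the $\ell^2$ norm of the coefficients, which is impossible when atoms can be arbitrarily close.

For continuous dictionaries, Elvira, Gribonval, Soussen and Herzet [6] study exact $K$-step recovery. Han, Huang, Wang and Zhang [7] give the closest negative result that we know. For low-pass Fourier data, they show that COMP without sliding needs a separation growing with $\alpha$. Their obstruction is the interaction between spikes, whereas ours persists as the separation tends to infinity.

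The bound of DeVore and Temlyakov [5] gives a residual $O(\|a\|_1/\sqrt N)$, hence $O(\sqrt{K/N}\,\|a\|_2)$, for any bounded dictionary. See [10] for continuous sinusoids. Our theorems say that the RIP improves the latter bound by essentially a factor $\gamma^2$ and leaves its rate in $N$ unchanged, although the signal is exactly sparse.

For an exact isometry, COMP is $f$-greedy kernel interpolation, which converges much faster on a fixed bounded domain [13]. Our bounds are uniform in the size of the domain.

## 2. Over-parametrized COMP without sliding

Throughout, $\mathcal D$ is a closed cube with axis-parallel sides of length at least $1$. Complex measurements are treated as pairs of real ones. Starting from $x_0=0$ and $r_0=y$, the algorithm computes

$$f_n(s)=\langle A\delta_s,r_n\rangle,\qquad s_{n+1}\in\operatorname*{arg\,max}_{s\in\mathcal D}|f_n(s)|,$$

$$x_{n+1}\in\operatorname*{arg\,min}_{z\in V_{n+1}}\|y-Az\|_2,\qquad r_{n+1}=y-Ax_{n+1},$$

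where $V_n=\operatorname{span}(\delta_{s_1},\dots,\delta_{s_n})$. It halts if the residual vanishes, and later residuals are then zero. As in the proofs of [1], correlations are taken in absolute value and are not normalized.

A *run* is any sequence obtained by choosing among the maximizers. We write $\rho_n=\|r_n\|_2$ and $M_n=\max_{\mathcal D}|f_n|$. Orthogonality gives

$$f_n(s_j)=0\quad(j\le n),\qquad \rho_n^2=\sum_i a_if_n(t_i).\tag{3}$$

## 3. Theoretical study of over-parametrized COMP

### 3.1. Definitions

We take the kernel width as the unit of length, so $h(s,t)=e^{-|s-t|^2/2}$. Let $\mathcal H$ be the associated reproducing kernel Hilbert space. We identify $\delta_t$ with $h(\cdot,t)$. Then $\|\cdot\|_h$ is the kernel norm of [1], and $z(s)=\langle z,\delta_s\rangle_h$.

**Definition 1 (RIP of order $L$).** The operator $A$ satisfies $\mathrm{RIP}(\gamma,L)$ if

$$(1-\gamma)\|z\|_h^2\le\|Az\|_2^2\le(1+\gamma)\|z\|_h^2$$

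for every measure $z$ supported on at most $L$ points of $\mathcal D$.

For $L\ge2K$, this implies the RIP on the secant set of $\Sigma_{K,\epsilon/3}$ assumed in [1].

If $w,w'$ have unit norm, at most two atoms each, and supports at distance at least $R\ge4$, then

$$|\langle w,w'\rangle_h|\le Ce^{-R^2/16}.\tag{4}$$

Indeed, if the atoms $u,u'$ of $w$ are at least $1$ apart, its coefficients are bounded. Otherwise, $w$ has bounded coordinates in the orthogonal basis $\delta_u+\delta_{u'}$, $(\delta_u-\delta_{u'})/|u-u'|$. So (4) follows from the decay of $h$ and its first two derivatives. In particular, $\mu\to0$ in (2) as $\epsilon\to\infty$.

### 3.2. Main theorem

**Theorem 3.1 (Lower bound).** *For every $\eta\in(0,1]$ there is $c_\eta>0$ with the following property. Let $d\ge1$, $0<\gamma\le\frac12$ and $2\le K\le N$. Let $L\ge2$ and $\epsilon>0$ be arbitrary. Set*

$$F=c_\eta\Big(\frac{\gamma K}{N}\Big)^{\eta}\,\gamma^2\sqrt{\frac KN},$$

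*and let $0<b\le\min(1,\gamma F\sqrt K)$. There exist a cube $\mathcal D\subset\mathbb R^d$, an operator $A$ with finitely many measurements satisfying $\mathrm{RIP}(\gamma,L)$, and $x\in\Sigma_{K,\epsilon}$ with amplitudes $(1,\dots,1,b)$, such that every run satisfies:*

*(i) $\|r_N\|_2\ge F\|a\|_2$;*

*(ii) $|s_n-t_K|>\epsilon$ for all $n\le N$.*

The proof is in Appendix B. Informally, the operator uses its allowed distortion $\gamma$ three times.

First, it displaces the first atom near each spike by about $\gamma$. The algorithm cannot undo this error, because greedy atoms never pack much more densely than a Nyquist rate (Lemma A.2). When the ratio of the maximal correlation to the residual norm first falls to $\theta$, the residual of that spike is still nearly $\gamma\theta$.

Second, the operator attracts the algorithm to about $\gamma^2/\theta^2$ distant atoms per spike, which hardly reduce the residual. Taking $\theta\approx\gamma\sqrt{K/N}$ gives (i).

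Third, it uses the remaining residual to cancel the last spike in the data, which gives (ii).

### 3.3. A matching recovery guarantee

**Theorem 3.2 (Upper bound).** *For every $d\ge1$ there is $C_d$ with the following property. Let $0<\gamma\le\frac12$ and $\Lambda=\log(2N/\gamma)$. Suppose that $A$ satisfies $\mathrm{RIP}(\gamma,2N)$, that $x\in\Sigma_{K,\epsilon}$, and that*

$$\epsilon\ge C_d\Lambda^3,\qquad N\ge C_dK\Lambda^{5d+1}.\tag{5}$$

*Set $\bar F=C_d\Lambda^7\gamma^2\sqrt{K/N}$. Then every run satisfies:*

*(i) $\|r_N\|_2\le\bar F\|a\|_2$;*

*(ii) if $|a_i|>\gamma\bar F\|a\|_2$, then $|s_n-t_i|\le\epsilon/3$ for some $n\le N$.*

The proof is in Appendix C. By the RIP, (i) also gives $\|x-x_N\|_h\le\sqrt2\,\bar F\|a\|_2$. Conclusion (ii) says that each large enough spike receives an atom of its own. It is a coarser localization than the one obtained in [1] under (2).

### 3.4. Relation between the RIP constant and the number of iterations

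**Corollary 3.3.** *Fix $d\ge1$, $\gamma_0\in(0,\frac12]$, $g,p\ge0$ and $\nu>1$. Let*

$$\gamma=\gamma_0K^{-g},\qquad N=\lceil K^\nu\rceil,\qquad\epsilon=(\log K)^4.$$

*Consider all cubes, all operators satisfying $\mathrm{RIP}(\gamma,2N)$, and all $x\in\Sigma_{K,\epsilon}$ with $\alpha\le K^p$. For $K$ large enough:*

- *if $\nu>2+2p-6g$, every run places an atom within $\epsilon/3$ of every spike in $N$ iterations;*
- *if $\nu<2+2p-6g$, there is an instance on which no run does so.*

*Proof.* In the first case, (5) holds and $\gamma\bar F\alpha\sqrt K\to0$. Since $|a_i|\ge\|a\|_2/(\alpha\sqrt K)$, Theorem 3.2 applies to every spike. In the second case, use Theorem 3.1 with $L=2N$, $b=K^{-p}$ and $\eta$ small enough. □

At the level of exponents, the worst-case number of iterations is therefore $K+\gamma^6\alpha^2K^2$. Nearly linear over-parametrization tolerates $\gamma$ up to $(\alpha\sqrt K)^{-1/3}$. No further separation and no higher order of RIP can raise this threshold.

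Parts (i) of the theorems describe the stopping rule of [1] in the same way. Relative residuals down to about $\gamma^2$ cost nearly $K$ iterations. A smaller tolerance $\mathrm{tol}$ costs about $K\gamma^4/\mathrm{tol}^2$ iterations in the worst case.

## 4. Conclusion

Under the hypotheses of Theorem 3.2, the worst-case relative residual of OP-COMP scales as $\gamma^2\sqrt{K/N}$, and finding every spike takes about $K+\gamma^6\alpha^2K^2$ iterations. The lower bounds also apply under the RIP and separation hypotheses of [1].

Several questions remain open. The two theorems differ by the factor $\Lambda^7(N/\gamma K)^\eta$. Our examples are designed operators on large domains, so they do not settle the case of random Fourier measurements. We have also not treated normalized correlations or the descent that follows the initialization.

## A. Appendix: Proofs of technical results

The functions $\phi_{\mathbf j}(s)=e^{-|s|^2/2}s^{\mathbf j}/\sqrt{\mathbf j!}$, $\mathbf j\in\mathbb N^d$, form an orthonormal basis of $\mathcal H$. Elements of $\mathcal H$ are continuous and vanish at infinity. Restriction to a line does not increase the norm. For $d=1$, Cauchy–Schwarz shows that each $f\in\mathcal H$ is entire, with

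$$|f(u+iv)|\le\|f\|_h\,e^{v^2}.\tag{6}$$

By Plancherel's theorem, a real $f\in L^2(\mathbb R)$ with spectrum in $[-W,W]$ belongs to $\mathcal H$, and

$$\|f\|_h\le e^{W^2/4}\|f\|_{L^2}.\tag{7}$$

**Lemma A.1 (Finitely many measurements).** *Given a cube $\mathcal D$, an integer $L$ and $\kappa>0$, there is a finite-rank orthogonal projection $P$ such that $\|z-Pz\|_h\le\kappa\|z\|_h$ for all $z$ supported on at most $L$ points of $\mathcal D$.*

*Proof.* Interpolate $s^{\mathbf j}$ on the product grid generated by the coordinates of the atoms of $z$, using Newton's formula in each variable. The interpolant has degree less than $L$ in each variable. Divided differences are bounded by derivatives, so its coefficients are at most $C^{|\mathbf j|+1}$, where $C=C(L,\mathcal D)$.

Integrating against the measure $e^{-|s|^2/2}z$ and enlarging $C$ gives

$$|\langle z,\phi_{\mathbf j}\rangle_h|\le C^{|\mathbf j|+1}\|z\|_h/\sqrt{\mathbf j!}.$$

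These bounds are square summable, so a finite truncation of the basis suffices. □

The next lemma is the main ingredient of the lower bound. Its step b) is a smoothed form of Carleman's formula. The splitting in step d) is a standard device for nonharmonic Fourier series, see [9].

**Lemma A.2 (Greedy atoms cannot repair a small error).** *For $\eta\in(0,1]$ there are $c>0$ and $\theta_0\in(0,1/20]$ with the following property. Let $0<\theta\le\theta_0$ and $\Omega=2\sqrt{\log(1/\theta)}$. Let $s_1,\dots,s_n\in\mathbb R$. Suppose that for each $j\ge2$ there is a nonzero $g_j\in\mathcal H$ with*

$$g_j(s_i)=0\quad(i<j),\qquad |g_j(s_j)|=\|g_j\|_\infty\ge\theta\|g_j\|_h.$$

*Then, whenever $0<|t-s_1|\le1/(6\Omega)$,*

$$\operatorname{dist}_h\big(\delta_t,\operatorname{span}(\delta_{s_1},\dots,\delta_{s_n})\big)\ge c\,\Omega|t-s_1|\,\theta^{1+\eta}.$$

*Proof.* Fix $\kappa\in(0,1]$ such that $W=(1+2\kappa)(1+\kappa)+\kappa$ satisfies $W^2\le1+\eta$. Put $\lambda=(1+\kappa)/\pi$.

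**a) Rescaling.** Take $g_1=\delta_{s_1}$. Set $p_j=\Omega s_j$ and $G_j(w)=g_j(w/\Omega)/g_j(s_j)$. We have $|G_j|\le1$ on $\mathbb R$. By (6), $|G_j|\le e^{\Omega^2/2}$ on the strip $|\operatorname{Im}w|\le\Omega^2/2$. The three-lines theorem gives

$$|G_j(w)|\le e^{|\operatorname{Im}w|}\qquad(|\operatorname{Im}w|\le\Omega^2/2).\tag{8}$$

Cauchy's estimate yields $|G_j'|\le e$ on $\mathbb R$. Since $G_j(p_j)=1$ and $G_j(p_i)=0$ for $i<j$, the points $p_j$ are more than $1/3$ apart.

**b) There is no long dense stretch.** We claim that there is $k=k(\kappa)$ with the following property. If $1\le\ell\le\Omega^2/(8k)$, then among any $2k+1$ consecutive half-open intervals of length $\ell$, one contains fewer than $\lambda\ell$ of the points.

Suppose not. Let $p_j$ be the point of largest index in the union of these intervals. At least $k$ of the intervals lie on one side of the interval containing $p_j$, say on its right. All points in them are zeros of $G_j$. Set

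$$v(w)=|\operatorname{Im}w|-\ell^{-1}\log|G_j(p_j+\ell w)|.$$

By (8), $v\ge0$ for $|w|\le4k$. Since $\log|G_j|$ is subharmonic and vanishes at $p_j$,

$$\iint_{|w|\le r}v\le Cr^3.\tag{9}$$

Let $Z$ be $\ell^{-1}$ times the counting measure of the zeros of $G_j(p_j+\ell\,\cdot)$. In the sense of distributions, $\Delta v=2\,du|_{\mathbb R}-2\pi Z$.

Mollifying and normalizing $(\cos\varphi)_+$ gives a smooth periodic $\psi\ge0$ with $\psi''+\psi\ge0$, $\psi(0)=1$ and $\psi(\pi)=0$. Choose a smooth $0\le\chi\le1$, supported in $[1,2k]$ and equal to $1$ on $[2,k]$, with $|\chi'(r)|\le C/r$ and $|\chi''(r)|\le C/r^2$. Put

$$\Phi(re^{i\varphi})=\chi(r)\psi(\varphi)/r.$$

For $2\le r\le k$ we have $\Delta\Phi=(\psi''+\psi)/r^3\ge0$. On the two remaining annuli, $|\Delta\Phi|\le Cr^{-3}$. With (9), this gives

$$\int\Phi\,dZ=\frac1\pi\int_{\mathbb R}\Phi-\frac1{2\pi}\iint v\,\Delta\Phi\le\frac1\pi\log k+C.$$

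In the variable $w$, the $i$-th interval on the right lies in $[i-1,i+1]$ and has $Z$-mass at least $\lambda$. Hence

$$\int\Phi\,dZ\ge\lambda\sum_{i=3}^{k-1}\frac1{i+1}\ge\frac{1+\kappa}\pi\log k-C.$$

The constants are absolute, so these inequalities are contradictory for large $k$.

**c) A uniform density bound.** Let $\mathrm{dens}(\ell)$ be the largest number of points in an interval $[u,u+\ell)$, divided by $\ell$. Then $\mathrm{dens}(1)\le3$, and step b) gives

$$\mathrm{dens}((2k+1)\ell)-\lambda\le\frac{2k}{2k+1}\big(\mathrm{dens}(\ell)-\lambda\big).$$

Iterating, we find $\ell=\ell(\kappa)$ with $\mathrm{dens}(\ell)\le(1+2\kappa)/\pi$. We choose $\theta_0$ so small that $\ell\le\Omega^2/(8k)$, which justifies each iteration.

**d) A dual function.** Put $p=\Omega t$ and $Q=\ell\,\mathrm{dens}(\ell)$. Sort the points at distance at least $\ell$ from $p$ and distribute them cyclically among $Q$ classes. Each class, together with $p$, has gaps at least $\ell$.

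Ingham's inequality [8] states that, for real numbers $u_i$ with gaps at least $\ell$ and for $\omega_0>\pi/\ell$,

$$\int_{-\omega_0}^{\omega_0}\Big|\sum_j c_je^{iu_j\omega}\Big|^2d\omega\ge c(\omega_0,\ell)\sum_j|c_j|^2.$$

Take $\omega_0=(1+\kappa)\pi/\ell$. By duality, each class has a function with spectrum in $[-\omega_0,\omega_0]$ that vanishes on the class, equals $1$ at $p$, and is bounded on $\mathbb R$ by $C_\kappa$.

Fix a Schwartz function $\varphi_0$ with spectrum in $[-\kappa,\kappa]$ and $\varphi_0(0)=1$. Multiply the $Q$ functions above by

$$\varphi_0(u-p)\prod_{|p_j-p|<\ell}\frac{u-p_j}{p-p_j},$$

and let $g$ be the real part of the result. The displayed product has at most $2Q$ factors. Every denominator except $p-p_1$ has modulus at least $1/6$. Thus $g(p)=1$, $g$ vanishes at every $p_j$, its spectrum lies in $[-W,W]$, and $\|g\|_{L^2}\le C_\kappa/|p-p_1|$.

By (7), the function $f=g(\Omega\,\cdot)$ satisfies

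$$\|f\|_h\le C_\kappa\,\theta^{-W^2}/(\Omega|t-s_1|).$$

For every $z$ in the span, $1=\langle f,\delta_t-z\rangle_h\le\|f\|_h\|\delta_t-z\|_h$. This proves the lemma. □

The following lemma uses the exponential conjugation of Combes and Thomas [4].

**Lemma A.3 (Localization).** *Let $\Lambda\ge1$ and $0<c_1\le1$. Let $S\subset\mathbb R^d$ have at most $e^\Lambda$ points, pairwise at least $c_1\Lambda^{-2}$ apart. Let $\Pi$ be the orthogonal projection onto $\{\delta_u:u\in S\}^\perp$. If $R\ge C(d,c_1)\Lambda^3$, then:*

*(i) $|(\Pi\delta_t)(s)|\le e^{-10\Lambda}$ whenever $|s-t|\ge R$;*

*(ii) $\|\Pi\delta_t-\delta_t\|_h\le e^{-10\Lambda}$ whenever $\operatorname{dist}(t,S)\ge R$.*

*Proof.* For points at least $q\le1$ apart, the Gaussian Gram matrix has smallest eigenvalue at least $e^{-C(d)/q^2}$ [12, Corollary 12.4]. Here this bound is $e^{-C\Lambda^4}$. In case (ii), it gives

$$\|\Pi\delta_t-\delta_t\|_h^2\le e^{C\Lambda^4}e^{\Lambda}e^{-R^2},$$

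which suffices.

For (i), let $\mathcal N$ be the standard Gaussian measure. For $w=\sum_{u\in S}w_u\delta_u$, put $\hat w(\omega)=\sum_u w_ue^{-i\omega\cdot u}$. Then $\|w\|_h^2=\int|\hat w|^2d\mathcal N$, and the eigenvalue bound gives $|\hat w|^2\le e^{C\Lambda^4}\|w\|_h^2$. Take $\Gamma=C'\Lambda^2$ with $C'$ large. Splitting the integral at $|\omega|=\Gamma/2$ yields

$$\int|\omega|^2|\hat w|^2d\mathcal N\le\Gamma^2\|w\|_h^2.$$

Let $\mathcal T$ be translation by a vector $\zeta$ with $|\zeta|=1/\Gamma$. It is unitary on $\mathcal H$, and

$$\langle\mathcal Tw,w\rangle_h=\int\cos(\zeta\cdot\omega)|\hat w|^2d\mathcal N\ge\tfrac12\|w\|_h^2.\tag{10}$$

Write $\Pi\delta_t=\delta_t-\sum_uc_u\delta_u$ and take $w=\sum_uc_ue^{\zeta\cdot(u-t)}\delta_u$. Completing the square gives

$$e^{\zeta\cdot(s-t)}(\Pi\delta_t)(s)=e^{|\zeta|^2/2}\langle\mathcal T(\delta_t-w),\delta_s\rangle_h.$$

The left side vanishes on $S$. Hence $\langle\mathcal Tw,w\rangle_h=\langle\mathcal T\delta_t,w\rangle_h\le\|w\|_h$, and (10) gives $\|w\|_h\le2$. Choosing $\zeta$ in the direction of $s-t$, we obtain $|(\Pi\delta_t)(s)|\le5e^{-|s-t|/\Gamma}$. □

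A family $(w_i)$ has *Bessel bound* $\beta$ if $\sum_i\langle f,w_i\rangle^2\le\beta^2\|f\|^2$ for all $f$. Equivalently, its Gram matrix has norm at most $\beta^2$. The last lemma is the dyadic argument of Rademacher and Menshov.

**Lemma A.4.** *Let $P_0,\dots,P_N$ be a monotone sequence of orthogonal projections, and let $(w_i)$ have Bessel bound $\beta$. For any indices $0\le n_i\le N$, the family $(P_{n_i}w_i)$ has Bessel bound $(2+\log_2N)\beta$.*

*Proof.* Write $P_n-P_0$ as a sum of increments $\Delta_I$ over dyadic intervals $I$, with at most one interval of each length. For a fixed length, the vectors $\Delta_If$ are orthogonal. The squared contribution of that length is therefore at most

$$\sum_I\sum_i\langle\Delta_If,w_i\rangle^2\le\beta^2\sum_I\|\Delta_If\|^2\le\beta^2\|f\|^2.$$

Apply the triangle inequality in $\ell^2$ over the lengths and the term $P_0$. □

## B. Appendix: Proofs for Theorem 3.1

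We first work on a finite disjoint union $X$ of copies of $\mathbb R^d$, called *sheets*. Let $\mathcal H_X$ be the orthogonal sum of the corresponding copies of $\mathcal H$. A *model* consists of a signal $x$ on $X$ and an operator $B$ on $\mathcal H_X$ such that $B-I$ has finite rank and norm less than $1$. COMP is run with $A=B$, maximizing over $X$.

We build a model with one bad run, make that run unique, and then transfer it to a cube. As in discrete counterexamples such as [11], some atoms serve as decoys.

**Proposition B.1.** *With the parameters of Theorem 3.1, there is a model with $\|B-I\|\le\gamma/4$ whose $K$ spikes lie on distinct sheets and have amplitudes $(1,\dots,1,b)$. It has a run $s_1,\dots,s_N$ that avoids the support of $x$ and the whole sheet of $t_K$, with $\rho_N\ge10F\sqrt K$.*

*Proof.* With $\theta_0$ from Lemma A.2, set

$$J=\Big\lceil\frac N{K-1}\Big\rceil\le\frac{3N}K,\qquad\theta=\frac{\theta_0\gamma}{\sqrt J},\qquad\Omega=2\sqrt{\log(1/\theta)},\qquad\beta=\frac\gamma{20\Omega}.$$

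**a) Displacing the first atom.** Work on one sheet. Let $\mathbf e$ be the first coordinate vector. The function $\phi(s)=(s\cdot\mathbf e)e^{-|s|^2/2}$ has unit norm and is orthogonal to $\delta_0$. Put

$$t=\frac{\beta}{1+\beta^2}\mathbf e,\qquad B_0z=z-\beta\langle z,\phi\rangle_h\delta_0.$$

For the signal $\delta_t$, the first correlation is

$$f_0(s)=e^{-(|s|^2+|t|^2)/2}\Big(e^{s\cdot t}-1-s\cdot t+\frac1{1+\beta^2}\Big).$$

Moreover,

$$0\le e^{s\cdot t}-1-s\cdot t\le2(\cosh(s\cdot t)-1)\le2|t|^2(e^{|s|^2/2}-1)\le\frac{e^{|s|^2/2}-1}{1+\beta^2}.$$

So we may take $s_1=0$, and $M_0\ge1/2$.

We have $B_0\delta_0=\delta_0$ and $B_0z-z\in\mathbb R\delta_0$. For $n\ge1$, it follows that $r_n$ is the projection of $\delta_t$ onto $V_n^\perp$, and that $f_n=r_n$. By induction, all selected points lie on the first axis, since $r_n$ is a function of the first coordinate times a centered Gaussian in the others.

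Let $n_0$ be the first $n\ge1$ such that $n=N$ or $\|r_n\|_\infty\le\theta\|r_n\|_h$. Lemma A.2 applies on the axis with $g_j=r_{j-1}$ for $2\le j\le n_0$. It gives

$$\rho:=\|r_{n_0}\|_h\ge c\gamma\theta^{1+\eta}.\tag{11}$$

**b) Adding decoys.** Let $u=r_{n_0}/\rho$. Add $J$ sheets, and let $o_j$ be the atom at the origin of the $j$-th one. Define

$$B_1z=z-\beta\langle z,\phi\rangle_h\delta_0+\theta\Big\langle z,\sum_{j=1}^Jo_j\Big\rangle_hu.$$

Then $\|B_1-I\|\le\beta+\theta\sqrt J\le\gamma/10$. For $n<n_0$, the correlation on sheet $j$ is $\theta\rho\,o_j(s)$, and $\theta\rho<M_n$. The first $n_0$ steps are therefore unchanged.

Suppose that $n_0<N$, so that $\|u\|_\infty\le\theta$. If $o_1,\dots,o_k$ are selected next, the residual becomes

$$\frac\rho{1+k\theta^2}\Big(u-\theta\sum_{j\le k}o_j\Big).\tag{12}$$

Indeed, this vector is orthogonal to $V_{n_0}$ and to $B_1o_j=o_j+\theta u$ for $j\le k$, and it differs from $\rho u$ by a combination of these $B_1o_j$.

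Up to the factor $\rho/(1+k\theta^2)$, the correlation is now $u$ on the original sheet, zero on the used sheets, and $\theta o_j$ on the unused ones. So $o_{k+1}$ is a valid next choice when $k<J$. The maximal correlation $\theta\rho/(1+k\theta^2)$ is strictly smaller than at every earlier stage. The norm of (12) is at least $\rho/2$.

**c) Taking $K-1$ copies.** Let $(B_2,x')$ be the direct sum of $K-1$ copies of this model. We obtain a run by advancing, at each step, a copy whose maximal correlation is largest.

If $n_0=N$, no copy passes step $n_0$ within $N$ steps. If $n_0<N$, no copy takes its last decoy before all copies have taken $J-1$ decoys. Reaching that point takes $(K-1)(n_0+J-1)\ge N$ steps.

In both cases, every copy has residual at least $\rho/2$ after $N$ steps. In particular, no spike position has been selected. By (11), a suitable choice of $c_\eta$ gives

$$\rho_N\ge\tfrac12\sqrt{K-1}\,\rho\ge10F\sqrt K.$$

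**d) Hiding the last spike.** Add one more sheet, with atom $o$ at its origin, and extend $B_2$ by the identity on it. With $r_N$ the residual from step c), put

$$x=x'+b\,o,\qquad Bz=B_2z-b\,\frac{\langle B_2z,r_N\rangle_h}{\rho_N^2}\,o.$$

By (3), $Bx=B_2x'$ and $B\delta_{s_n}=B_2\delta_{s_n}$ for $n\le N$. The residuals along the run are thus unchanged, and they are orthogonal to the new sheet. The correlations are unchanged on the old sheets and vanish on the new one. So the same sequence is still a run. Finally,

$$\|B-I\|\le\gamma/10+b\|B_2\|/\rho_N\le\gamma/4.\qquad\square$$

**Lemma B.2 (Removing ties).** *Suppose that a run $s_1,\dots,s_N$ of a model avoids the support of $x$ and has $r_N\ne0$. An arbitrarily small finite-rank change of $B$ makes it the only run of length $N$, with the same residuals.*

*Proof.* By (3), the points $s_i$ are distinct. On the sheet of $s_i$, define

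$$\psi_i(s)=h(s,s_i)\prod_p\cos^2\Big(\frac\pi2\,\frac{(s-s_i)\cdot(p-s_i)}{|p-s_i|^2}\Big),$$

where $p$ ranges over the other selected points and the spike positions on that sheet. Set $\psi_i=0$ on the other sheets. This is a finite sum of modulated Gaussians, so $\psi_i\in\mathcal H_X$.

For $i\ne n$, the function $\psi_i$ vanishes to second order at $s_n$. Since $0\le\psi_i\le1$ and $\psi_n\le h(\cdot,s_n)$, there is a finite $C$ such that $\psi_i\le C(1-\psi_n)$ for all $i\ne n$.

For small $\kappa>0$, replace $B$ by $BY$, where

$$Yz=z+\sum_{i=1}^N\kappa^i\langle z,\psi_i\rangle_h\delta_{s_i}.$$

We have $Yx=x$ and $Y\delta_{s_i}=(1+\kappa^i)\delta_{s_i}$, so the residuals are unchanged. The correlation used to select the $n$-th atom becomes

$$f_{n-1}+\sum_{i\ge n}\kappa^if_{n-1}(s_i)\psi_i.$$

Its modulus at $s_n$ is $M_{n-1}(1+\kappa^n)$. At any point $s$, its modulus is at most

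$$M_{n-1}\big(1+\kappa^n-\kappa^n(1-NC\kappa)(1-\psi_n(s))\big).$$

For $\kappa<1/(NC)$, the point $s_n$ is the only maximizer. □

*Proof of Theorem 3.1.* Proposition B.1 and Lemma B.2 give a model with a unique run of length $N$. The operator $E=B^*B-I$ has finite rank and satisfies $\|E\|\le2\gamma/3$.

**a) Construction of $A$.** Number the sheets $1,\dots,J'$ and let $D$ be large. Send the point $s$ of sheet $j$ to $\iota(s)=s+jD\mathbf e\in\mathbb R^d$. Let $U:\mathcal H_X\to\mathcal H$ be the sum of the corresponding translations, so that $U\delta_s=\delta_{\iota(s)}$ and $\|U\|\le\sqrt{J'}$.

For fixed $f,g$, the Riemann–Lebesgue lemma gives $\langle Uf,Ug\rangle_h\to\langle f,g\rangle_h$ as $D\to\infty$. Put $G=I+UEU^*$. Since $E$ has finite rank,

$$\|G-I\|\le2\gamma/3+o(1),\qquad\|GUf-UB^*Bf\|_h\to0.\tag{13}$$

Take $\mathcal D=[-(J'+1)D,(J'+1)D]^d$. Let $P$ be given by Lemma A.1 with $\kappa=1/D$, and set $A=G^{1/2}P$. Its range has finite dimension, and we identify it with $\mathbb R^m$. For large $D$, $A$ satisfies $\mathrm{RIP}(\gamma,L)$. Uniformly for $s,s'\in\mathcal D$,

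$$\langle A\delta_s,A\delta_{s'}\rangle=\langle G\delta_s,\delta_{s'}\rangle_h+O(1/D).\tag{14}$$

**b) Convergence of the runs.** For each $D$, take any run of $A$ on the signal $Ux$. We show by induction that its $n$-th atom is $\iota(s_n)+o(1)$.

Assume this for the first $n$ atoms. By (13) and (14), the normal equations converge to those of the model, whose matrix is invertible. The coefficients and the residual norm therefore converge. The correlation function equals, uniformly on $\mathcal D$,

$$GU(x-x_n)+o(1)=Uf_n+o(1),$$

where $x_n$ and $f_n$ refer to the model. For $n<N$, the function $|f_n|$ is continuous, vanishes at infinity, and has the unique maximizer $s_{n+1}$. Hence the next atom is $\iota(s_{n+1})+o(1)$.

**c) Conclusion.** The runs were arbitrary, so the convergence is uniform over them. For large $D$, the spikes are $\epsilon$-separated, and every run stays farther than $\epsilon$ from the last spike during $N$ steps. Its final residual is at least $F\sqrt K\ge F\|a\|_2$. □

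## C. Appendix: Proofs for Theorem 3.2

Constants now depend only on $d$, and $C_d$ is chosen last. Normalize $\|a\|_2=1$ and put $\tau=\sqrt K e^{-10\Lambda}$. By (4) and (5), $\rho_0\le C$.

Let $n^*$ be the first $n$ such that $n=N$ or $\rho_n\le\gamma^3/\sqrt N$. For $n<n^*$, (3) gives

$$M_n\ge\rho_n^2/\sqrt K\ge e^{-10\Lambda}.\tag{15}$$

**Lemma C.1.** *For $n<n^*$, the function $f_n$ is $C\Lambda^2M_n$-Lipschitz on $\mathcal D$.*

*Proof.* It suffices to consider two points $s,s'$ on an axis-parallel unit segment $I\subset\mathcal D$. Let $k=\lceil10\Lambda\rceil$, and take a grid of spacing $1/(2k^2)$ on $I$. The grid together with $s,s'$ has at most $2N$ points. By the RIP and Riesz representation, some $g\in\mathcal H$ with $\|g\|_h\le2\rho_n\le C$ agrees with $f_n$ at these points.

Let $p$ be the Taylor polynomial of degree $k$ of $g|_I$ at the midpoint of $I$. By (6), Cauchy's estimates and (15),

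$$\|g-p\|_{C^1(I)}\le Ce^{-k}\le CM_n.$$

Markov's inequality reads $\|p'\|_{L^\infty(I)}\le2k^2\|p\|_{L^\infty(I)}$. It shows first that $\|p\|_{L^\infty(I)}$ is at most twice the maximum of $|p|$ on the grid, hence at most $CM_n$. Applying it again gives $|g'|\le Ck^2M_n$ on $I$. □

Since $f_n$ vanishes at earlier atoms and $|f_n(s_{n+1})|=M_n$, the points $s_1,\dots,s_{n^*}$ are at least $q=c\Lambda^{-2}$ apart.

Choose $R=C\Lambda^3$ large enough for Lemma A.3 to apply and for the right side of (4) to be at most $1/K$. By (5), we may assume $\epsilon\ge3R$.

Let $\mathcal W$ be the span of the Diracs at $t_1,\dots,t_K,s_1,\dots,s_{n^*}$. For $n\le n^*$, let $\Pi_n$ be the $h$-orthogonal projection onto $V_n^\perp$. It maps $\mathcal W$ into itself. Define

$$\mathcal E_n(w)=\langle Aw,r_n\rangle-\langle\Pi_nx,w\rangle_h,\qquad w\in\mathcal W.$$

This is the difference between the actual correlation and the one an exact isometry would give with the same atoms.

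**Lemma C.2.** *We have $\mathcal E_n(w)=\mathcal E_n(\Pi_nw)$ and $|\mathcal E_n(w)|\le2\gamma\rho_n\|w\|_h$. If $(w_i)\subset\mathcal W$ has Bessel bound $2$ and $n_0\le n_i\le n^*$, then*

$$\sum_i\mathcal E_{n_i}(w_i)^2\le C\Lambda^4\gamma^2\rho_{n_0}^2.$$

*Proof.* View $A$ as an isomorphism from $\mathcal W$ to $A\mathcal W$. By the RIP, $\|A^{-1}\|\le2$ and $E=A^*A-I$ has norm at most $\gamma$. Since $r_n=A(x-x_n)$ is orthogonal to $AV_n$,

$$\mathcal E_n(w)=\langle EA^{-1}r_n,\Pi_nw\rangle_h.$$

This proves the first two claims. Let $P_n$ be the orthogonal projection onto $(AV_n)^\perp$. Then $r_{n_i}=P_{n_i}r_{n_0}$, so

$$\mathcal E_{n_i}(w_i)=\big\langle r_{n_0},\,P_{n_i}(A^{-1})^*E\,\Pi_{n_i}w_i\big\rangle.$$

Apply Lemma A.4 first to $(\Pi_n)$ and then to $(P_n)$. □

We record two consequences of Lemma A.3 and $\|a\|_1\le\sqrt K$. Let $n\le n^*$ and $\delta_s\in\mathcal W$. If $s$ is at distance at least $R$ from every spike, then

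$$|f_n(s)-\mathcal E_n(\delta_s)|\le\tau.\tag{16}$$

If $|s-t_i|<R$ and all of $s_1,\dots,s_n$ are at distance at least $R$ from $t_i$, then

$$|f_n(s)-a_ih(s,t_i)-\mathcal E_n(\delta_s)|\le\tau.\tag{17}$$

Each of the next two lemmas contributes one factor $\gamma$ to the residual bound. Put $k=\lceil\Lambda\rceil$ and $T=\lfloor N/(k+1)\rfloor$.

**Lemma C.3 (A small correlation in every block).** *If $n_0+T\le n^*$, there is $n\in[n_0,n_0+T)$ with*

$$M_n\le C\Lambda^2\gamma\rho_{n_0}/\sqrt T.$$

*Proof.* By separation, at most $K(1+2R/q)^d\le CK\Lambda^{5d}$ atoms lie within $R$ of a spike. By (5), this is at most $T/2$. For each of the other indices in the block, (16) gives

$$M_n\le\tau+|\mathcal E_n(\Pi_n\delta_{s_{n+1}})|.$$

The vectors $\Pi_n\delta_{s_{n+1}}$ are orthogonal and have norm at most $1$. Apply Lemma C.2 and average over these indices. The term $\tau$ is absorbed because $\tau\le\gamma^4/N\le\gamma\rho_{n_0}/\sqrt T$. □

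**Lemma C.4 (From correlation to residual).** *For $n<n^*$,*

$$\rho_n^2\le C\Lambda^4\gamma\sqrt K\,M_n+KM_n^2.$$

*Proof.* Call spike $i$ *visited* if one of $s_1,\dots,s_n$ is at distance less than $R$ from $t_i$. In that case, let $u_i=s_{n_i+1}$ be the first such atom, and put

$$\xi_i=\|\delta_{u_i}-\delta_{t_i}\|_h\le\sqrt2,\qquad w_i=(\delta_{u_i}-\delta_{t_i})/\xi_i,$$

with $w_i=0$ if $\xi_i=0$. For an unvisited spike, put $n_i=n$ and $w_i=0$. Define

$$e_i=|\mathcal E_{n_i}(\delta_{t_i})|+|\mathcal E_{n_i}(w_i)|+\sqrt\tau.$$

By (4) and Gershgorin's theorem, both $(\delta_{t_i})$ and $(w_i)$ have Bessel bound $2$. Lemma C.2 with $n_0=0$, together with $K\tau\le\gamma^2$, gives

$$\sum_ie_i\le C\Lambda^2\gamma\sqrt K.\tag{18}$$

**a) Unvisited spikes.** By (17), $|a_i|\le M_n+e_i$. Hence $|a_if_n(t_i)|\le M_n^2+e_iM_n$.

**b) Visited spikes.** We claim that $|a_i|\xi_i\le6e_i$. This is clear if $|a_i|\le4e_i$. By symmetry, suppose that $a_i>4e_i$.

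Then (17) gives $f_{n_i}(t_i)>3e_i$ and $f_{n_i}(u_i)\ge-2e_i$. Since $u_i$ maximizes $|f_{n_i}|$, it follows that $f_{n_i}(u_i)\ge f_{n_i}(t_i)$. Subtracting the two instances of (17) and using $1-h(u_i,t_i)=\xi_i^2/2$, we get

$$a_i\xi_i^2/2\le e_i\xi_i+2\tau.$$

As $a_i\le1$ and $\tau\le e_i^2$, this implies $(a_i\xi_i)^2\le2e_i(a_i\xi_i)+4e_i^2$. The claim follows.

Now $f_n(u_i)=0$ and $\xi_i\ge c\min(1,|u_i-t_i|)$. Lemma C.1 therefore gives $|f_n(t_i)|\le C\Lambda^2M_n\xi_i$. Hence $|a_if_n(t_i)|\le C\Lambda^2M_ne_i$.

Summing a) and b) in (3) and using (18) proves the lemma. □

*Proof of Theorem 3.2.* Suppose that none of $s_1,\dots,s_{n^*}$ is within $\epsilon/3$ of $t_i$. Then (17) and Lemma C.2 give

$$|a_i|\le M_n+2\gamma\rho_n+\tau\qquad(n\le n^*).\tag{19}$$

If $\rho_{n^*}\le\gamma^3/\sqrt N$, conclusion (i) is immediate. Conclusion (ii) then follows from (19) at $n=n^*$, since $M_n\le2\rho_n$.

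Otherwise $n^*=N$. For $n_0\le N-T$, take $n$ from Lemma C.3. Since $T\ge K$, we have $KM_n\le C\Lambda^2\gamma\sqrt K$. Lemma C.4 gives

$$\rho_{n_0+T}^2\le\rho_n^2\le C\Lambda^6\gamma^2\sqrt{K/T}\,\rho_{n_0}\le F_1\rho_{n_0},\qquad F_1=C\Lambda^7\gamma^2\sqrt{K/N}.$$

Iterating yields $\rho_{kT}/F_1\le(\rho_0/F_1)^{2^{-k}}$. The right side is bounded, because $\rho_0/F_1\le Ce^{2\Lambda}$ and $k\ge\Lambda$. Thus $\rho_N\le\rho_{kT}\le CF_1$, which proves (i).

Finally, apply Lemma C.3 with $n_0=kT$. Since $T\ge\Lambda^4$, it gives an index $n$ with $M_n\le C\gamma F_1$ and $\rho_n\le CF_1$. By (19), a spike with no atom within $\epsilon/3$ satisfies $|a_i|\le C\gamma F_1$. This proves (ii). □
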